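# The Complexity of Teachers in Learning by Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Jain and Stephan, a recursive learner identifies a recursive language in the limit while switching between requests for positive and negative data. For learning from positive data alone, Blum and Blum showed that nothing is gained by assuming the data presentation to be recursive. For each explanatory switching criterion of Jain and Stephan, we determine how the learnable classes depend on the Turing degree of the teacher. There are three cases. For the restarting protocol, and for the newtext protocol with an ordinal bound on the switches, the degree is irrelevant. For the basic protocol with a nonzero ordinal bound, what matters is exactly which r.e. sets the degree computes. For the basic and newtext protocols without an ordinal bound, what matters is exactly which recursive trees have a path computed by the degree. In the last case there is an indexed family which one machine learns from all hyperarithmetical teachers but no machine learns from all teachers, and learnability of indexed families is $\Pi^1_1$-complete.

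## 1 Introduction

An accelerator experiment can be run with a beam consisting mainly of neutrinos or mainly of antineutrinos. The physicists choose the mode and decide when to change it. They do not choose which events their detector records or how long they must wait for them. When planning the experiment, they might be willing to assume that the events come from some lawlike, though unknown, process. Is such an assumption of any use?

In inductive inference this question has a precise form. A learner in the sense of Gold [6] reads a *text*, which lists the members of a language, and its hypotheses have to converge to a program for that language. The resulting criterion is called **TxtEx**. Blum and Blum [3] showed that a class which is learnable in this sense from all recursive texts is learnable from all texts. So if a class is not learnable, then every machine already fails on a recursive text.

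Case [4] extended this theorem to vacillatory learning, while Freivalds [5] showed that it fails for behaviourally correct learning. Beros [2] used recursive and limit-recursive texts to analyse index sets. He proved, among other results, that **TxtEx**-learnability of uniformly r.e. families is $\Sigma^0_4$-complete. For indexed families, the tell-tale theorem of Angluin [1] gives an arithmetical characterization of **TxtEx**.

Jain and Stephan [8] let the learner choose in each round whether a teacher should supply a positive or a negative example. Their three protocols for the teacher give the criteria **BasicSwEx**, **NewSwEx** and **RestartSwEx**. Each has a variant with finitely many switches (subscript $*$) and variants with an ordinal bound on the switches (subscript $\alpha$). Harizanov and Stephan [7] applied the model to vector spaces. Jain and Stephan [8, Remark 2.8] recall the theorem of Blum and Blum and observe that recursive texts suffice for all of their own diagonalizations.

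We determine how far this observation can be extended. For a criterion $\mathbf I$ and a set $A$, let $\mathbf I\langle A\rangle$ be the variant in which success is required only with $A$-recursive teachers. The learner stays recursive and has no access to $A$. The following table covers all the criteria just mentioned.

| Criterion $\mathbf I$ | $\mathbf I\langle A\rangle\subseteq\mathbf I\langle B\rangle$ holds | Theorem |
|---|---|---|
| all restarting criteria, $\mathbf{NewSw}_\alpha\mathbf{Ex}$, $\mathbf{BasicSw}_0\mathbf{Ex}$ | always | 3.1 |
| $\mathbf{BasicSw}_\alpha\mathbf{Ex}$ with $\alpha\succ0$ | iff every $B$-recursive r.e. set is $A$-recursive | 4.2 |
| $\mathbf{BasicSw}_*\mathbf{Ex}$, $\mathbf{BasicSwEx}$, $\mathbf{NewSw}_*\mathbf{Ex}$, $\mathbf{NewSwEx}$ | iff every recursive tree with a $B$-recursive path has an $A$-recursive path | 5.2 |

The main construction, Theorem 5.1, gives the lower bound in the last row. It turns a recursive tree into an indexed family such that a degree contains enough information to defeat all learners exactly when it computes a path through the tree. Thus, for these four criteria, even hyperarithmetical teachers do not suffice for all diagonalizations. Furthermore, learnability of indexed families is $\Pi^1_1$-complete, so there is no arithmetical counterpart to Angluin's theorem for recursive learners. The construction also shows that infinitely many switches are more powerful than finitely many in the basic and newtext protocols, a comparison not made in [8].

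## 2 Preliminaries

**Notation.** We follow Rogers [9] and Sacks [10] for recursion theory. The halting problem is $K$. Ordinals are represented by notations from Kleene's $\mathcal O$ and compared by $\prec$. A *language* is a recursive subset of $\mathbb N$, and an *index* for it is a number $i$ such that $\varphi_i$ is its characteristic function. An *indexed family* is a class given by a uniformly recursive list of languages. We write $L^+=L$ and $L^-=\mathbb N-L$, and $-r$ is the sign opposite to $r\in\{+,-\}$.

A sequence *over* $S$ has its entries in $S\cup\{\#\}$. Its *content* is the set of numbers occurring in it. The empty sequence is $\lambda$, and $x[k]$ consists of the first $k$ entries of $x$. A *text* for $S$ is an infinite sequence with content $S$. It is *fat* if each member of $S$ occurs infinitely often.

A *tree* is a nonempty set of finite strings of numbers which is closed under prefixes. Paths are always infinite. We use the following classical facts [9, 10].

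- Some recursive tree has a path but no hyperarithmetical path.
- Every recursive tree with a path has an $\mathcal O$-recursive path.
- There is a uniformly recursive sequence of trees $T_n$ such that $\{n:T_n\text{ has no path}\}$ is $\Pi^1_1$-complete.
- Each iterated jump $\emptyset^{(\alpha)}$ with $\alpha\in\mathcal O$ is a $\Pi^0_2$ singleton, that is, the only member of some $\Pi^0_2$ class.

**Notation from Learning Theory.** A *learner* $\mathbf M$ is a total recursive function which assigns to each finite sequence $\sigma$ a hypothesis $\mathbf M(\sigma)$ and a request $\mathrm{req}_{\mathbf M}(\sigma)\in\{+,-\}$. In a sequence $x$, the entry $x(k)$ is the answer to the request $r_k=\mathrm{req}_{\mathbf M}(x[k])$. A *switch* is a change of the request. The set of numbers given in $x$ as answers to requests $r$ is $\mathrm{cont}_r(x)$. The sequence $x$ is *consistent with $L$* if $\mathrm{cont}_r(x)\subseteq L^r$ for both $r$. These notions depend on the learner, which will be clear from the context.

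**Definition 2.1** (Jain and Stephan [8]) An infinite sequence $x$ consistent with $L$ is a *legal run* for $L$

(a) in the *basic protocol*, if there are texts $U_+$ for $L^+$ and $U_-$ for $L^-$ with $x(k)=U_{r_k}(k)$ for all $k$;

(b) in the *restarting protocol*, if there are such texts with $x(k)=U_{r_k}(\mathrm{card}\{h<k:r_h=r_k\})$ for all $k$;

(c) in the *newtext protocol*, if either there are infinitely many switches, or the requests converge to some $r$ and the answers after the last switch (all answers, if there is no switch) form a text for $L^r$.

**Definition 2.2** (Jain and Stephan [8]) A class $\mathcal L$ is in **BasicSwEx**, **RestartSwEx** or **NewSwEx** if some learner, for every $L\in\mathcal L$, converges to an index for $L$ on every run which is legal for $L$ in the respective protocol.

The subscript $*$ adds the requirement that each of these runs has only finitely many switches. With the subscript $\alpha$, the learner also computes an ordinal counter. On these runs the counter starts at $\alpha$, decreases at each switch and is otherwise unchanged.

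**Definition 2.3** Let $\mathbf I$ be one of these criteria and $A$ a set or function. The criterion $\mathbf I\langle A\rangle$ is obtained by imposing the requirements of $\mathbf I$ only on the $A$-recursive legal runs.

Clearly $\mathbf I\subseteq\mathbf I\langle A\rangle\subseteq\mathbf I\langle B\rangle$ whenever $B\le_T A$.

The $A$-recursive legal runs are exactly the runs produced by $A$-recursive teachers. Indeed, given such a run in the basic or restarting protocol, the unused positions of $U_r$ can be filled with a recursive text for $L^r$ if there are infinitely many of them, and from a finite table otherwise. A newtext teacher can follow the run and turn to recursive fat texts if the requests ever deviate from it.

**Remark 2.4** Let $x$ be an infinite sequence consistent with $L$. Counting unused positions in the texts gives (a) and (b).

(a) The run $x$ is legal in the basic protocol iff it has infinitely many switches, or its requests converge to some $r$ and $\mathrm{card}(L^r-\mathrm{cont}_r(x))$ is at most the number of requests $-r$. In particular, every legal run of the newtext protocol is legal in the basic protocol.

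(b) The run $x$ is legal in the restarting protocol iff $\mathrm{cont}_r(x)=L^r$ for each $r$ which is requested infinitely often.

(c) Every finite sequence consistent with $L$ extends to a recursive run which is legal in all three protocols: answer the further requests $r$ with the successive entries of a recursive fat text for $L^r$. Hence a counter which obeys its rules on all recursive legal runs for $L$ obeys them on all sequences consistent with $L$.

We need the locking argument in the following relativized form.

**Proposition 2.5** (Based on Blum and Blum [3]) *Let $S$ be recursive. Let $G$ be an $A$-recursive function on the finite sequences over $S$ which converges to an index for $L$ on every $A$-recursive text for $S$.*

(a) *There is a stabilizing sequence, that is, an $\eta$ over $S$ with $G(\eta\eta')=G(\eta)$ for all $\eta'$ over $S$. For each such $\eta$, the value $G(\eta)$ is an index for $L$.*

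(b) *Suppose an algorithm receives finite sets $D_0\subseteq D_1\subseteq\cdots$ with union $S$ and, at all sufficiently large times $t$, can evaluate $G$ on sequences over $D_t$. Then it can converge to an index for $L$.*

**Proof.** (a) Suppose there is no stabilizing sequence. Alternately append the next entry of a recursive text for $S$ and a sequence which changes the value of $G$. This gives an $A$-recursive text on which $G$ diverges. For the second statement, extend $\eta$ by a recursive text for $S$.

(b) Fix a recursive list of all finite sequences. At time $t$, look among its first $t$ members for the first $\eta$ over $D_t$ such that $G(\eta\eta')=G(\eta)$ for all $\eta'$ over $D_t$ of length at most $t$. Output $G(\eta)$, or $0$ if there is no such $\eta$. The choice converges to the first stabilizing sequence in the list. ∎

## 3 Criteria for which Recursive Teachers Suffice

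We begin with the criteria to which the theorem of Blum and Blum extends.

**Theorem 3.1** *Let $\mathbf I$ be $\mathbf{RestartSwEx}$, $\mathbf{RestartSw}_*\mathbf{Ex}$, $\mathbf{RestartSw}_\alpha\mathbf{Ex}$, $\mathbf{NewSw}_\alpha\mathbf{Ex}$ or $\mathbf{BasicSw}_0\mathbf{Ex}$. Then $\mathbf I\langle A\rangle=\mathbf I$ for every $A$. Furthermore, $\mathbf{NewSw}_*\mathbf{Ex}\langle\emptyset\rangle\subseteq\mathbf{RestartSw}_*\mathbf{Ex}$.*

**Proof.** Let $\mathbf M$ learn a class from recursive teachers, and let $L$ be in the class. In each case we describe a learner $\mathbf N$, depending only on $\mathbf M$, which succeeds on all legal runs for $L$.

*Unrestricted switching.* The learner $\mathbf N$ alternates its requests. By Remark 2.4(b), it eventually finds out for each number whether it is in $L$. So it can compute longer and longer prefixes of the run of $\mathbf M$ for the recursive texts given by $U_r(y)=y$ if $y\in L^r$ and $U_r(y)=\#$ otherwise. It copies the hypotheses of $\mathbf M$ on this run.

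*Finitely many switches.* Here $\mathbf M$ may be a learner for the restarting or the newtext protocol. Call $\sigma$ *locking* if it is consistent with $L$ and, for $r=\mathrm{req}_{\mathbf M}(\sigma)$, no extension of $\sigma$ by a sequence over $L^r$ changes the request or the hypothesis. Appending a recursive text for $L^r$ shows that $\mathbf M(\sigma)$ is then an index for $L$.

Suppose there is no locking sequence. Fix recursive fat texts $U_r$ for $L^r$ and build a run in stages. If the current request is $r$, append the next unused entry of $U_r$. If the request is still $r$, search for a sequence over $L^r$ which changes the request or the hypothesis, and append its shortest prefix that does so. Within a stage all requests have the same sign, so all of $U_r$ is used if $r$ is requested infinitely often. The run is therefore recursive and legal in both protocols. It has infinitely many switches or mind changes, a contradiction.

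Now $\mathbf N$ tests all finite sequences $\sigma$ in turn. It first alternates its requests until it knows which numbers in $\sigma$ belong to $L$, and discards $\sigma$ if it is not consistent with $L$ for $\mathbf M$. Otherwise it keeps requesting $r=\mathrm{req}_{\mathbf M}(\sigma)$ and conjectures $\mathbf M(\sigma)$, until the data received yield an extension showing that $\sigma$ is not locking. By Remark 2.4(b), every tested sequence which is not locking is discarded. So $\mathbf N$ settles on the first locking sequence and stops switching.

*Ordinal bounds.* The learner $\mathbf N$ stores a sequence $\sigma$, initially $\lambda$, and uses the request $r$ and the counter which $\mathbf M$ has after $\sigma$. Let $D_t$ be the set of numbers received on requests $r$ in the first $t$ rounds. If some $\tau$ over $D_t$ of length at most $t$ satisfies $\mathrm{req}_{\mathbf M}(\sigma\tau)\ne r$, then $\mathbf N$ replaces $\sigma$ by $\sigma\tau$ for a shortest such $\tau$.

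The stored sequence stays consistent with $L$ for $\mathbf M$. By Remark 2.4(c), the counter decreases at each replacement. After the last replacement the sets $D_t$ exhaust $L^r$; for $\mathbf{BasicSw}_0\mathbf{Ex}$ this holds because there is no switch at all. So no extension of the final $\sigma$ over $L^r$ makes $\mathbf M$ switch. Proposition 2.5, applied to $G(\eta)=\mathbf M(\sigma\eta)$ and $S=L^r$, supplies the hypotheses of $\mathbf N$. ∎

## 4 Ordinal Bounds in the Basic Protocol

In the basic protocol a learner which switches after $t$ rounds may lose $t$ examples of the other type. A teacher can exploit this by delaying the switch. The next example shows that the necessary delay can be the settling time of any r.e. set.

**Proposition 4.1** *For every r.e. set $W$ there is an indexed family $\mathcal K_W$ such that*

(a) *if $W\not\le_T A$, then $\mathcal K_W\in\mathbf{BasicSw}_1\mathbf{Ex}\langle A\rangle$;*

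(b) *if $W\le_T B$, then $\mathcal K_W\notin\mathbf{BasicSwEx}\langle B\rangle$.*

**Proof.** Enumerate $W$ without repetitions, at most one number per stage. Let
$$F_n=\{\langle n,0\rangle\}\cup\{\langle n,j\rangle: s\le j\le 2s\text{ for a stage $s$ at which some $y<n$ enters }W\}.$$
These sets are finite, pairwise disjoint and uniformly recursive. A canonical index of $F_n$ can be computed with oracle $W$. Let $\mathcal K_W$ consist of $\emptyset$, $\mathbb N$, all $F_n$ and all $\mathbb N-F_n$.

(a) The learner starts with positive requests. It makes its only switch after $t$ answers if some $y$ enters $W$ at stage $t$ and all of $\langle0,0\rangle,\dots,\langle y+1,0\rangle$ have been received.

Before the switch, it conjectures $\emptyset$ if no number has arrived, and $F_n$ if all numbers received have first coordinate $n$. Otherwise it conjectures $\mathbb N-F_n$ for the least $n$ such that $\langle n,0\rangle$ is missing. After the switch it conjectures $\mathbb N$ until a negative example $\langle n,j\rangle$ arrives, and then $\mathbb N-F_n$.

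Suppose the learner switches after $t$ answers because of $y$. Then the language is $\mathbb N$, or it is $\mathbb N-F_n$ with $n>y$. In the latter case $\mathrm{card}(F_n)>t$, so an element of $F_n$ arrives by Remark 2.4(a). In both cases the learner succeeds.

If the learner never switches, then the run is a text, and the learner succeeds unless the language is $\mathbb N$. In that case no $y$ enters $W$ once $\langle0,0\rangle,\dots,\langle y+1,0\rangle$ have appeared. So the run computes $W$ and is not $A$-recursive.

(b) Suppose $\mathbf N$ witnesses $\mathcal K_W\in\mathbf{BasicSwEx}\langle B\rangle$. The class is closed under complements. Exchanging the signs and complementing the hypotheses if necessary, we may assume that $\mathbf N$ makes infinitely many positive requests on $\#^\infty$. In the rest of the proof, all negative requests are answered by $\#$.

Call $\sigma$ *$n$-ready* if it avoids $F_n$ and answers at least $\mathrm{card}(F_n)$ positive requests.

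**Claim.** On every infinite extension of an $n$-ready sequence which avoids $F_n$, the learner $\mathbf N$ makes infinitely many positive requests.

**Proof of Claim.** Otherwise the extension ends in $\#^\infty$ and is recursive. By Remark 2.4(a), it is legal for both $\mathbb N$ and $\mathbb N-F_n$, so $\mathbf N$ fails on one of them. □

**Construction.** We adapt Gold's diagonalization [6] and build $n_i$-ready sequences $\sigma_i$. Let $n_0=0$ and let $\sigma_0$ be a sufficiently long sequence of pauses.

Given $\sigma_i$, answer the further positive requests with a recursive text for $\mathbb N-F_{n_i}$. By the Claim, this gives a recursive legal run for $\mathbb N-F_{n_i}$. So we can effectively find a prefix $\tau$ of this run which properly extends $\sigma_i$, contains all numbers below $i$ outside $F_{n_i}$, and satisfies $\varphi_{\mathbf N(\tau)}(\langle n_i,0\rangle)=0$.

Choose $n_{i+1}>n_i$ such that $\tau$ avoids $F_{n_{i+1}}$. By the Claim for $n_i$, some $\tau\#^k$ is $n_{i+1}$-ready. Find one with oracle $B$ and call it $\sigma_{i+1}$.

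**Verification.** The union of the $\sigma_i$ is $B$-recursive. Since the $F_n$ are pairwise disjoint, it contains every number as a positive example, so it is legal for $\mathbb N$. But $\mathbf N$ outputs a wrong hypothesis infinitely often on it. ∎

The next theorem shows that the degree of the teacher has no influence beyond that seen in this example.

**Theorem 4.2** *Let $\mathbf I=\mathbf{BasicSw}_\alpha\mathbf{Ex}$ with $\alpha\succ0$.*

(a) *$\mathbf I\langle A\rangle\subseteq\mathbf I\langle B\rangle$ iff every $B$-recursive r.e. set is $A$-recursive.*

(b) *$\mathbf I\langle A\rangle=\mathbf I$ iff $K\le_T A$.*

**Proof.** Both conditions are necessary by Proposition 4.1. For sufficiency, let $\mathbf M$ witness $\mathcal L\in\mathbf I\langle A\rangle$. We construct a learner $\mathbf N$ which succeeds on every legal run $x$ for a language $L\in\mathcal L$, provided that every $x$-recursive r.e. set is $A$-recursive. This gives both parts.

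**Construction.** The learner $\mathbf N$ stores a sequence $\sigma$, initially $\lambda$, and uses the request $r$ and the counter which $\mathbf M$ has after $\sigma$. Call $\tau$ a *switching word* if $\mathrm{req}_{\mathbf M}(\sigma\tau)\ne r$ while $\mathrm{req}_{\mathbf M}(\sigma\tau')=r$ for all proper prefixes $\tau'$ of $\tau$.

After $t$ answers, let $D_t=\mathrm{cont}_r(x[t])$. If there is a switching word $\tau$ over $D_t$ with $|\sigma\tau|=t$, then $\mathbf N$ replaces $\sigma$ by $\sigma\tau$ and thus switches. This is a finite search.

To define the hypotheses, let $b_t(D)$ be the largest length $|\sigma\tau|\le t$ for a switching word $\tau$ over $D$, or $0$ if there is none. For $\eta=y_1\dots y_k$, let $E_i$ be the content of $y_1\dots y_i$ and put
$$G_t(\eta)=\mathbf M\big(\sigma\,\#^{b_t(E_1)}y_1\cdots\#^{b_t(E_k)}y_k\big).$$
At time $t$, the learner $\mathbf N$ performs the search of Proposition 2.5(b) with $G_t$ and $D_t$.

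**Verification.** The stored sequence is always consistent with $L$ for $\mathbf M$. By Remark 2.4(c), $\mathbf N$ obeys the ordinal bound. Let $\sigma$ and $r$ now denote the final values.

Because of the condition $|\sigma\tau|=t$, the number $m$ of requests $-r$ made by $\mathbf N$ on $x$ equals the number made by $\mathbf M$ along $\sigma$. The set $S=\mathrm{cont}_r(x)$ omits at most $m$ elements of $L^r$. In particular, $S$ is recursive.

Let $t>|\sigma|$ and $D\subseteq D_t$. There is no switching word $\tau$ over $D$ with $|\sigma\tau|\ge t$, since $\mathbf N$ would otherwise switch again after $|\sigma\tau|$ answers. Hence $b_t(D)$ has already reached its limit $b(D)$, which bounds the lengths of all switching words over $D$. Taking $t=|\sigma|+1$ shows that there is no switching word over $\emptyset$.

The set
$$W=\{(D,n):D\subseteq S\text{ is finite and }b(D)>n\}$$
is r.e., and it is $x$-recursive by the previous paragraph. So $W$ is $A$-recursive, and so is $b$ on the finite subsets of $S$.

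For $\eta=y_1\dots y_k$ over $S$, let $\eta^\circ=\#^{b(E_1)}y_1\cdots\#^{b(E_k)}y_k$. A prefix of $\eta^\circ$ ending before $y_1$ is over $\emptyset$. Any other prefix is, for some $i$, over $E_i$ and longer than $b(E_i)$. So no prefix of $\eta^\circ$ is a switching word.

Let $U$ be an $A$-recursive text for $S$. Then $\mathbf M$ makes no switch after $\sigma$ on the $A$-recursive run $\sigma U^\circ$. This run omits at most $m$ elements of $L^r$ and is thus legal for $L$. Hence $G(\eta)=\mathbf M(\sigma\eta^\circ)$ satisfies the assumptions of Proposition 2.5. For $t>|\sigma|$, the functions $G_t$ and $G$ agree on sequences over $D_t$. So $\mathbf N$ converges to an index for $L$. ∎

## 5 Basic and Newtext Switching without Ordinal Bounds

For all criteria considered so far, $K$-recursive teachers are as hard to learn from as arbitrary ones. For the remaining four criteria, no hyperarithmetical set can take the place of $K$.

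**Theorem 5.1** *From a program for a recursive tree $T$ one can compute an indexed family $\mathcal L_T$ and a learner $\mathbf M_T$ with the following properties.*

(a) *Let $x$ be a legal run of $\mathbf M_T$ for some $L\in\mathcal L_T$ in the basic protocol. If $T$ has no $x$-recursive path, then $\mathbf M_T$ makes finitely many switches on $x$ and converges to an index for $L$.*

(b) *If $g$ is a path of $T$, then $\mathcal L_T\notin\mathbf{NewSwEx}\langle g\rangle$.*

**Proof.** Fix a recursive function $f:\mathbb N^2\to\{+,-\}$ with the following property.

$(\dagger)$ No total $K$-recursive function $d:\mathbb N\to\{+,-\}$ satisfies $d(e)=\lim_h f(e,h)$ for all $e$ for which the limit exists.

For example, let $f(e,h)=+$ iff the $e$-th oracle machine, with input $e$ and the $h$-th approximation to $K$ as oracle, outputs $-$ within $h$ steps. If this machine computes $d$ with oracle $K$, then $\lim_h f(e,h)=-d(e)$.

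The idea is as follows. On the $e$-th part of the class, the useful type of data is $\lim_h f(e,h)$ whenever this limit exists. The learner $\mathbf M_T$ increases $h$ only when the teacher exhibits a longer node of $T$, so only a teacher that knows a path can make it switch forever. A learner which withstands such a teacher has to commit itself to one type of data, and its commitments will contradict $(\dagger)$.

Two devices are taken from [8, Corollary 4.2 and Theorem 3.6]. Cylindrification protects against lost examples, and a pair of almost identical languages makes infinite switching fatal.

**Construction of $\mathcal L_T$.** Let $R$ be the set of all finite sequences of pairs of natural numbers
$$\rho=(a_0,w_0)\dots(a_{n-1},w_{n-1})\quad\text{with}\quad a_0\dots a_{n-1}\in T.$$
The *weight* of $\rho$ is $\mathrm{wt}(\rho)=w_0+\dots+w_{n-1}$.

A *name* is either the symbol $\star$ or a triple $(r,\rho,j)$ with $r\in\{+,-\}$, $\rho\in R$ and $j\in\mathbb N$. An *item* is a formal expression $\mathrm{node}(s,\rho)$ or $\mathrm{label}(s,v,h)$, where $s$ is a sign, $\rho\in R$, $v$ is a name and $h\in\mathbb N$. The sign $s$ is the *home* of the item. Identify $\mathbb N$ effectively with the set of triples $(e,u,i)$, where $u$ is an item and $e,i\in\mathbb N$. The numbers $(e,u,i)$ with $i\in\mathbb N$ are the *$e$-copies* of $u$.

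For a recursive set $Y$ of items, called the *moved* items, define a language $L=L(e,Y)$ as follows. The $e$-copies of an item with home $s$ belong to $L^s$ if the item is not in $Y$, and to $L^{-s}$ if it is in $Y$. All $e'$-copies with $e'\ne e$ belong to $L^-$.

For a name $v=(r,\rho,j)$, let
$$\begin{aligned}
Y(v)={}&\{\mathrm{node}(r,\pi):\pi\in R\text{ is not a prefix of }\rho\}\\
&\cup\{\mathrm{label}(r,\star,0),\ \mathrm{label}(r,(r,\rho,0),0),\ \mathrm{label}(r,v,0)\},\\
Y'(e,v)={}&\{\mathrm{label}(s,v,h+1):s\in\{+,-\},\ h\ge\mathrm{wt}(\rho),\ f(e,h)=r\}.
\end{aligned}$$
Call $v$ *sound for $e$* if $Y'(e,v)=\emptyset$, that is, if $f(e,h)=-r$ for all $h\ge\mathrm{wt}(\rho)$. The class $\mathcal L_T$ consists of the following languages, for all $e$ and all triples $v$:
$$\begin{aligned}
H_e&=L(e,\emptyset),\\
L_{e,\star}&=L(e,\{\mathrm{label}(+,\star,0),\mathrm{label}(-,\star,0)\}),\\
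L_{e,v}&=L(e,Y(v)\cup Y'(e,v)).
\end{aligned}$$
This is an indexed family, uniformly in $T$. Its members are nonempty, since $\mathrm{label}(+,\star,1)$ is never moved.

**Construction of $\mathbf M_T$.** The learner requests positive data until a number arrives. This happens on every legal run, and the number determines $e$. From then on the learner maintains $\rho_+,\rho_-\in R$, both initially empty, and acts as follows.

1. If a request $s$ is answered by an $e$-copy of $\mathrm{node}(s,\pi)$ and $\pi$ properly extends $\rho_s$, it sets $\rho_s=\pi$.
2. Its next request is $f(e,\mathrm{wt}(\rho_+)+\mathrm{wt}(\rho_-))$.
3. If a request $s$ is answered by an $e$-copy of some $\mathrm{label}(-s,v,h)$, the name $v$ becomes *revealed*.
4. It conjectures $H_e$ if no name is revealed. Otherwise it conjectures $L_{e,v}$ for the first revealed name $v$ among those of highest priority. Here $\star$ has the lowest priority, triples with $j=0$ come next, and triples with $j>0$ have the highest.

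It always uses the same index for the same conjecture.

**Claim 1.** If $x$ is legal for $L\in\mathcal L_T$ in the basic protocol and the requests of $\mathbf M_T$ converge on $x$, then $\mathbf M_T$ converges to an index for $L$.

**Proof of Claim.** Let $s$ be the final request. By Remark 2.4(a), the learner receives infinitely many $e$-copies of every item whose $e$-copies lie in $L^s$.

A name can be revealed only if one of its labels is moved. If $L=H_e$, no name is revealed and the conjecture is correct. If $L=L_{e,v}$, every other name with a moved label has lower priority than $v$. So it suffices to show that $v$ is revealed.

If $v=\star$ or $v$ is an unsound triple, then labels of $v$ with both homes are moved. One of them has home $-s$ and reveals $v$.

Let $v=(r,\rho,j)$ be sound, and suppose that $s=r$. The $e$-copies of $\mathrm{node}(r,\pi)$ lie in $L^r$ exactly when $\pi$ is a prefix of $\rho$. So $\rho_r$ eventually equals $\rho$. All later requests have the form $f(e,h)$ with $h\ge\mathrm{wt}(\rho)$ and are therefore $-r$, a contradiction. Hence $s=-r$, and $\mathrm{label}(r,v,0)$ reveals $v$. □

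If $\rho_+$ or $\rho_-$ is extended infinitely often, its first coordinates form an $x$-recursive path of $T$. Otherwise the requests converge. Together with Claim 1, this proves (a).

For (b), fix any learner $\mathbf N$. Put
$$V(e,r,\rho)=L(e,Y(r,\rho,0)),\qquad Z(e,r,\rho)=V(e,r,\rho)^r.$$
All items in $Y(r,\rho,0)$ have home $r$. So $Z(e,r,\rho)$ is obtained from $H_e^r$ by removing their $e$-copies.

Call $\sigma$ *$(e,r,\rho)$-stuck* if it is consistent with $V(e,r,\rho)$ for $\mathbf N$ and $\mathrm{req}_{\mathbf N}(\sigma\tau)=r$ for all $\tau$ over $Z(e,r,\rho)$. This is a $\Pi^0_1$ condition.

Let $P_r$ be the set of all $e$ for which there are $\sigma$, $\rho$ and $a$ with $\rho^\frown(a,0)\in R$ such that $\sigma$ is $(e,r,\rho^\frown(a,w))$-stuck for all sufficiently large $w$. Both $P_+$ and $P_-$ are $\Sigma^0_2$ sets. Their definition does not refer to any path of $T$.

**Claim 2.** Suppose that $\mathbf N$ learns each $L_{e,v}$ with $v$ sound for $e$ on all recursive legal runs of the newtext protocol. If $e\in P_r$, then $f(e,h)$ does not converge to $-r$.

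**Proof of Claim.** Assume that it does, and let $\sigma,\rho,a$ witness $e\in P_r$. Choose $w$ so large that $f(e,h)=-r$ for all $h\ge w$ and that $\sigma$ is $(e,r,\pi)$-stuck for $\pi=\rho^\frown(a,w)$. Then all names $(r,\pi,j)$ are sound for $e$.

Write $L_j=L_{e,(r,\pi,j)}$ and $Z=Z(e,r,\pi)$. We have $L_0=V(e,r,\pi)$, so $L_0^r=Z$. For $j>0$ we have $L_j^r=Z-C_j$, where $C_j$ is the set of $e$-copies of $\mathrm{label}(r,(r,\pi,j),0)$. These sets $C_j$ are nonempty, pairwise disjoint subsets of $Z$.

Since $\sigma$ is stuck, $\sigma U$ is a recursive legal run for $L_0$ whenever $U$ is a recursive text for $Z$. By Proposition 2.5(a), there is an $\eta$ over $Z$ such that $\mathbf N$ outputs the same index for $L_0$ on all extensions of $\sigma\eta$ over $Z$.

Choose $j>0$ such that no element of $C_j$ occurs in $\sigma\eta$, and let $U$ be a recursive text for $Z-C_j$. Then $\sigma\eta U$ is a recursive legal run for $L_j$ on which $\mathbf N$ converges to an index for $L_0\ne L_j$, a contradiction. □

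**Claim 3.** Let $g$ be a path of $T$ and let $e\notin P_+\cup P_-$. Then there is a $g$-recursive sequence, consistent with both $H_e$ and $L_{e,\star}$, on which $\mathbf N$ switches infinitely often.

**Proof of Claim.** We repeatedly extend a sequence $\sigma$ and two members $\pi_+,\pi_-$ of $R$, all initially empty. The following conditions are maintained.

(i) The sequence $\sigma$ is consistent with $H_e$ and contains no $e$-copy of $\mathrm{label}(+,\star,0)$ or $\mathrm{label}(-,\star,0)$.

(ii) If $\sigma$ contains an $e$-copy of $\mathrm{node}(s,\pi)$, then $\pi$ is a prefix of $\pi_s$.

(iii) The first coordinates of each $\pi_s$ form a prefix of $g$.

Let $r=\mathrm{req}_{\mathbf N}(\sigma)$ and $a=g(|\pi_r|)$, and put $\theta_w=\pi_r{}^\frown(a,w)$. By (iii), $\theta_w\in R$ for all $w$. Call $w$ *fresh* if $\sigma$ contains no $e$-copy of $\mathrm{label}(r,(r,\theta_w,0),0)$. All but finitely many $w$ are fresh.

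If $w$ is fresh, then by (i) and (ii) the sequence $\sigma$ contains no $e$-copy of any item in $Y(r,\theta_w,0)$. It is therefore consistent with $V(e,r,\theta_w)$. Since $e\notin P_r$, there are a fresh $w$ and a sequence $\tau$ over $Z(e,r,\theta_w)$ with $\mathrm{req}_{\mathbf N}(\sigma\tau)\ne r$. Search for such a pair, and shorten $\tau$ so that it ends at the first switch. Replace $\sigma$ by $\sigma\tau$ and $\pi_r$ by $\theta_w$.

Every entry of $\tau$ answers a request $r$. The set $Z(e,r,\theta_w)$ is contained in $H_e^r$. It contains no $e$-copy of an item with home $-r$ and none of $\mathrm{label}(r,\star,0)$. It contains $e$-copies of $\mathrm{node}(r,\pi)$ only for prefixes $\pi$ of $\theta_w$. So (i)–(iii) are preserved.

Each step is effective in $g$ and adds a switch. By (i), the resulting infinite sequence is consistent with both $H_e$ and $L_{e,\star}$. □

Now suppose that $\mathbf N$ witnesses $\mathcal L_T\in\mathbf{NewSwEx}\langle g\rangle$. A sequence as in Claim 3 would be a $g$-recursive legal run for two different members of $\mathcal L_T$. Hence $P_+\cup P_-=\mathbb N$. Enumerate both sets with oracle $K$, and let $d(e)$ be the sign of the one in which $e$ appears first. Then $d$ is total and $K$-recursive. By Claim 2, it agrees with $\lim_h f(e,h)$ wherever the limit exists. This contradicts $(\dagger)$. ∎

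The lower bound of Theorem 5.1 is optimal for every pair of degrees.

**Theorem 5.2** *Let $\mathbf I$ be $\mathbf{BasicSw}_*\mathbf{Ex}$, $\mathbf{BasicSwEx}$, $\mathbf{NewSw}_*\mathbf{Ex}$ or $\mathbf{NewSwEx}$.*

(a) *$\mathbf I\langle A\rangle\subseteq\mathbf I\langle B\rangle$ iff every recursive tree with a $B$-recursive path has an $A$-recursive path.*

(b) *$\mathbf I\langle A\rangle=\mathbf I$ iff every recursive tree with a path has an $A$-recursive path.*

**Proof.** By Remark 2.4(a), the criterion $\mathbf I$ lies between $\mathbf{BasicSw}_*\mathbf{Ex}$ and $\mathbf{NewSwEx}$, and the same holds with $A$-recursive teachers. So Theorem 5.1 gives
$$\mathcal L_T\in\mathbf I\langle A\rangle\iff T\text{ has no $A$-recursive path},\qquad \mathcal L_T\in\mathbf I\iff T\text{ has no path}.\tag{1}$$
This shows that the conditions in (a) and (b) are necessary.

For sufficiency, recall how a $\Pi^0_2$ class $\mathcal C=\{y:\forall n\,\exists k\ Q(n,y[k])\}$, with $Q$ recursive, is turned into a recursive tree. The nodes code the finite chains $\sigma_0,\dots,\sigma_{n-1}$ of finite sequences in which each member properly extends the previous one and each $\sigma_i$ has a prefix $\tau$ with $Q(i,\tau)$. An oracle computes a path of this tree iff it computes a member of $\mathcal C$.

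Let $\mathbf M$ witness $\mathcal L\in\mathbf I\langle A\rangle$, and suppose it fails on a legal run $x$ for some $L\in\mathcal L$. We find a $\Pi^0_2$ class which contains $x$ and consists only of legal runs for $L$ on which $\mathbf M$ fails.

If $x$ has infinitely many switches, start with the class of all sequences which are consistent with $L$ and have infinitely many switches. Otherwise let $k$ be the least round from which all requests have the same sign $r$, and let $S$ be the content of $x(k)x(k+1)\dots$. The set $S$ differs finitely from $L^r$ and is thus recursive. Start with the class of all sequences $x[k]U$ such that $U$ is a text for $S$ and all requests from round $k$ on are $r$. In both cases we have a $\Pi^0_2$ class of legal runs which contains $x$.

The failure on $x$ takes one of three forms: infinitely many switches where these are forbidden, infinitely many mind changes, or infinitely many occurrences of one fixed wrong hypothesis. Each of these is a $\Pi^0_2$ condition which implies failure. Intersect the class with one that $x$ satisfies.

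The associated tree has an $x$-recursive path. It has no $A$-recursive path, since $\mathbf M$ succeeds on all $A$-recursive legal runs. Under the condition in (a), it follows that $x$ is not $B$-recursive. Under the condition in (b), no such $x$ exists. ∎

**Corollary 5.3** *Let $\mathbf I$ be as in Theorem 5.2.*

(a) *There are an indexed family and a single learner which learns it, with finitely many switches, from all hyperarithmetical teachers following the basic protocol, although the family is not in $\mathbf{NewSwEx}$. On the other hand, $\mathbf I\langle\mathcal O\rangle=\mathbf I$.*

(b) *If $B\le_T K$, or $B=\emptyset^{(\alpha)}$ for some $\alpha\in\mathcal O$, then $\mathbf I\langle A\rangle\subseteq\mathbf I\langle B\rangle$ iff $B\le_T A$. In particular, $\mathbf I\subsetneq\mathbf I\langle\emptyset^{(\alpha)}\rangle\subsetneq\mathbf I\langle\emptyset^{(\beta)}\rangle$ whenever $\beta\prec\alpha$.*

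**Proof.** (a) Apply Theorem 5.1 to a recursive tree which has a path but no hyperarithmetical path. The second statement follows from Theorem 5.2(b).

(b) Each such $B$ is a $\Pi^0_2$ singleton. If $B\le_T K$ has the recursive approximation $B_t$, this is witnessed by the formula $\forall n\,\forall s\,\exists t>s\ [X(n)=B_t(n)]$. The tree associated with $\{B\}$ has an $A$-recursive path iff $B\le_T A$. The equivalence now follows from Theorem 5.2(a), and the strict inclusions follow from it and part (a). ∎

For a criterion $\mathbf I$, let $\mathrm{Ind}(\mathbf I)$ be the set of all $i$ such that $\varphi_i$ is total and $\{0,1\}$-valued and the family of the sets $\{y:\varphi_i(\langle n,y\rangle)=1\}$, $n\in\mathbb N$, is in $\mathbf I$.

**Corollary 5.4** *The set $\mathrm{Ind}(\mathbf I)$ is $\Pi^1_1$-complete for the four criteria of Theorem 5.2. It is arithmetical for each of the other criteria of Definition 2.2.*

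**Proof.** Learnability says that there is a program for a learner such that, for every $n$ and every infinite sequence, an arithmetical condition holds. This is a $\Pi^1_1$ statement. For the four criteria, hardness follows from (1) and the uniformity of Theorem 5.1.

For each of the other criteria, Theorems 3.1 and 4.2 give $\mathbf I=\mathbf I\langle K\rangle$. So the quantifier over sequences can be replaced by one over programs with oracle $K$. The counter rules are arithmetical because $\prec$, restricted to the notations up to a fixed $\alpha$, is r.e. ∎

Removing some languages from $\mathcal L_T$ gives a separation for unrestricted teachers.

**Corollary 5.5** $\mathbf{BasicSwEx}\not\subseteq\mathbf{NewSw}_*\mathbf{Ex}$. *Hence* $\mathbf{BasicSw}_*\mathbf{Ex}\subsetneq\mathbf{BasicSwEx}$ *and* $\mathbf{NewSw}_*\mathbf{Ex}\subsetneq\mathbf{NewSwEx}$.

**Proof.** Let $T=\{0\}^*$, and let $\mathcal L$ consist of all $H_e$ and all $L_{e,v}$ where $v$ is a triple that is sound for $e$.

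The learner $\mathbf M_T$ succeeds on every legal run for $H_e$, since no name is revealed. If some $v$ is sound for $e$, then $\lim_h f(e,h)$ exists. As $\mathrm{wt}(\rho_+)+\mathrm{wt}(\rho_-)$ never decreases, the requests converge on every legal run for $L_{e,v}$, and Claim 1 applies. So $\mathcal L\in\mathbf{BasicSwEx}$.

Suppose $\mathbf N$ witnesses $\mathcal L\in\mathbf{NewSw}_*\mathbf{Ex}$. It cannot switch infinitely often on a sequence consistent with some $H_e$, so Claim 3 gives $P_+\cup P_-=\mathbb N$. Claim 2 applies as well, and $(\dagger)$ is contradicted as before. ∎

## 6 Conclusion

We asked how complex a teacher must be in order to defeat a recursive learner which switches between positive and negative data. The answer divides the criteria of Jain and Stephan into three groups. For the first, recursive teachers suffice, as they do for **TxtEx**. For the basic protocol with a nonzero ordinal bound, the halting problem is necessary and sufficient. For the remaining four criteria, an oracle suffices exactly when it computes a path through every recursive tree that has one.

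The results also add structure to the known hierarchy. Jain and Stephan [8, Theorems 3.5 and 3.6] showed that the newtext and restarting protocols are equally powerful under every ordinal bound, but not when the switches are merely required to be finite. By Theorem 3.1 and Corollary 5.3, the gap between $\mathbf{NewSw}_*\mathbf{Ex}$ and $\mathbf{RestartSw}_*\mathbf{Ex}$ contains a strictly decreasing chain of criteria through the recursive ordinals. It also contains an order-reversed copy of the Turing degrees below $K$.

Unlike the topological separations in [8], the lower bound of Theorem 5.1 uses that the learner is recursive: this is what makes $P_+$ and $P_-$ enumerable relative to $K$. All our results concern explanatory learning of recursive languages by characteristic indices. We have not determined the corresponding classification for vacillatory or behaviourally correct learning by switching.
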